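\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\pmo}{\{-1,1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}

\title{Conditional Time Lower Bounds for Privately Answering\\ Marginals on Small Databases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In time $2^{O(d)}$, a differentially private algorithm can answer any $\poly(d)$ marginal queries on $d$ binary attributes, to constant error, from $\widetilde O(\sqrt d)$ records. Chandrasekaran, Thaler, Ullman, and Wan reduced the time to $2^{o(d)}$ using about $d^{0.51}$ records, and proposed minimizing the running time on databases this small. We prove conditional lower bounds for this problem. They place no restriction on how the algorithm reads the data, and they do not require its answers to be consistent with any database.

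First, assume that there is a pseudorandom generator with constant locality and polynomial stretch. For $k=d^{\Omega(1)}$ and every $\nu>0$, there is then a constant error at which a polynomial-time algorithm needs more than $k\,d^{1/2-\nu}$ records to answer $\poly(d)$ adaptively chosen $k$-way marginals. This is nearly as many records as an inefficient algorithm needs to answer \emph{all} $k$-way marginals. If the queries are given in advance, the bound is $\sqrt k\,d^{1/2-\nu}$.

Second, assume that the known subexponential attacks on sparse learning parity with noise have the optimal exponent. We then obtain a tradeoff among time, width, and database size for online algorithms. With error $0.01$ and $d^{0.51}$ records, it rules out polynomial time at $k=d^{0.02}$ and time $\exp(d^{0.98})$ at $k=d^{0.51}$. With $\sqrt d\log^{A}d$ records and a large enough polylogarithmic $k$, we rule out time $\exp(k^{1.99})$, which is superpolynomial even in the total number of $k$-way marginals.
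\end{abstract}

\section{Introduction}

A database $D\in(\bits^d)^n$ holds $d$ binary attributes for each of $n$ people. A \emph{$k$-way marginal} prescribes values for at most $k$ attributes and asks for the fraction of records that have those values. Answering such queries under \emph{differential privacy}~\cite{DMNS06} is a basic task in private data analysis. It uses two resources: records and running time.

Each resource can be made small on its own. Independent noise answers $m$ queries quickly, to constant error, from $\widetilde O(\sqrt m)$ records. The private multiplicative weights algorithm of Hardt and Rothblum~\cite{HR10} answers any $\poly(d)$ adaptively chosen queries from only $\widetilde O(\sqrt d)$ records, which is optimal~\cite{BUV14}. However, it takes time $2^{O(d)}$ per query. Faster algorithms designed for marginals~\cite{TUV12,DNT15} use databases whose size is a power of $d$ that grows with $k$.

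Chandrasekaran, Thaler, Ullman, and Wan~\cite{CTUW14} proposed keeping the database close to the smallest possible size and making the algorithm as fast as one can. From $\widetilde O(d^{0.51})$ records, their online algorithm answers $\poly(d)$ many $k$-way marginals with error $0.01$. Its time per query is polynomial in $n$ and in
\[
\min\left\{\exp\big(d^{1-\Omega(1/\sqrt k)}\big),\ \exp\big(d/\log^{0.99}d\big)\right\}.
\]
They also showed that the polynomial approximations behind their algorithm are essentially optimal for small $k$. That lower bound concerns one method, and it leaves open whether a different algorithm could do the same job in polynomial time. The hardness theorems for synthetic data~\cite{UV11} and for arbitrary counting queries~\cite{Ull13} do not exclude this either. We show, under cryptographic assumptions, that no algorithm can.

\subsection{Our Results}

We say that an algorithm \emph{privately answers $k$-way marginals with error $\alpha$ from $n_0$ records} if two conditions hold for every $n\ge n_0$. It is $(\eps,\delta)$-differentially private with $\eps=O(1)$ and $\delta=o(1/n)$. And, given any $d^3$ queries that are $k$-way marginals, it answers all of them within $\pm\alpha$ with probability at least $0.9$. An \emph{online} algorithm must answer each query before it sees the next. A \emph{batch} algorithm receives the whole list at once.

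Our first theorem uses a standard assumption: a pseudorandom generator with polynomial stretch in which each output bit depends on $O(1)$ input bits.

\begin{theorem}\label{thm:prg}
Assume that local pseudorandom generators exist (Assumption~\ref{ass:prg}). For all constants $\kappa\in(0,1]$ and $\nu>0$ there is a constant $\alpha>0$ such that, for $k=\lceil d^\kappa\rceil$:
\begin{enumerate}[(i)]
\item no polynomial-time online algorithm privately answers $k$-way marginals with error $\alpha$ from $k\,d^{1/2-\nu}$ records;
\item no polynomial-time batch algorithm does so from $\sqrt k\,d^{1/2-\nu}$ records.
\end{enumerate}
\end{theorem}

With unlimited time, $\widetilde O(\sqrt d)$ records suffice for both tasks, whatever the width $k$. Thus efficiency costs a polynomial factor in the database size as soon as $k$ is any fixed power of $d$. For online marginals of unrestricted width, the requirement rises from $d^{1/2}$ to almost $d^{3/2}$.

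A quantitative assumption gives a lower bound for every running time $\exp(d^\tau)$ with $\tau<1$. We use learning parity with noise (LPN) with $r$ variables per equation, and assume that the exponent achieved by the known attacks is optimal.

\begin{theorem}\label{thm:tradeoff}
Let $r\ge3$ and $0<\alpha<0.4\cdot2^{-r}$, and assume that $r$-sparse LPN is optimally hard (Assumption~\ref{ass:lpn}). Let $\kappa\in(0,1]$, $\tau\in[0,1)$, and $\gamma>0$ be constants. Suppose that an online algorithm privately answers $\lceil d^\kappa\rceil$-way marginals with error $\alpha$ from $d^{1/2+\gamma}$ records, in time $\poly(n,d)\exp(d^\tau)$ per query. Then
\[
\gamma\ \ge\ \min\left\{\Big(1-\frac2r\Big)\Big(\kappa-\frac\tau2\Big),\ \ \frac{r-2}{4}\,(1-\tau)\right\}.
\]
\end{theorem}

For large $r$, and hence small constant error, this says that time $\exp(L)$ requires nearly $k\sqrt{d/L}$ records. Taking $r=5$ covers the parameters of~\cite[Theorem~1.1]{CTUW14}.

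\begin{corollary}\label{cor:ctuw}
Assume that $5$-sparse LPN is optimally hard. If an online algorithm privately answers $\lceil d^\kappa\rceil$-way marginals with error $0.01$ from $d^{0.51+o(1)}$ records, in time $\poly(n,d)\exp(d^\tau)$ per query, then
\[
\tau\ \ge\ \min\{2\kappa-1/30,\ 74/75\}.
\]
In particular, polynomial time is impossible for $\kappa=0.02$, and time $\exp(d^{0.98})$ is impossible for $\kappa=0.51$.
\end{corollary}

Under this assumption, then, the running time $\exp(O(d/\log^{0.99}d))$ of Chandrasekaran et al.\ cannot be lowered to $\exp(d^{0.98})$ by any method. If one insists on a database within a polylogarithmic factor of the optimal size, hardness begins at polylogarithmic width.

\begin{theorem}\label{thm:polylog}
Assume that $5$-sparse LPN is optimally hard. For all constants $A>0$ and $\nu\in(0,1)$, and every sufficiently large constant integer $B$, the following holds with $k=\lceil\log_2^B d\rceil$. No online algorithm privately answers $k$-way marginals with error $0.01$ from $\sqrt d\log^A d$ records in time $\poly(n,d)\exp(k^{2-\nu})$ per query.
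\end{theorem}

There are only $\exp(O(k^{1+1/B}))$ marginals of this width. So the task remains hard for algorithms that have enough time to evaluate all of them. Table~\ref{tab:summary} compares the bounds.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Reference & Time per query & Records & Assumption\\
\hline
\cite{HR10} & $2^{O(d)}$ & $\widetilde O(\sqrt d)$ suffice & none\\
\cite{CTUW14} & $2^{O(d/\log^{0.99}d)}$ & $\widetilde O(d^{0.51})$ suffice & none\\
\cite{TUV12} & $d^{O(\sqrt k)}$ & $d^{O(\sqrt k)}$ suffice & none\\
\hline
\cite{BUV14} & unlimited & $\widetilde\Omega(\sqrt d)$ needed & none\\
Theorem~\ref{thm:prg} & polynomial & $k\,d^{1/2-\nu}$ needed & local generators\\
Theorem~\ref{thm:tradeoff} & $\exp(d^\tau)$, $\tau<1$ & $k\,d^{(1-\tau)/2-\nu}$ needed & sparse LPN\\
\hline
\end{tabular}
\caption{Answering $\poly(d)$ online $k$-way marginals with constant error. In the last two rows $k=d^{\Omega(1)}$, and the error is a small constant that depends on $\nu$ and $\tau$.}
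\label{tab:summary}
\end{table}

\noindent\textbf{Remarks.}
\begin{enumerate}
\item The attack behind Theorem~\ref{thm:prg}(i) asks only $O(n^2\log^4d)$ queries of a database with $n$ records, and independent noise can answer $\widetilde\Omega(n^2)$. At the database sizes used in the proof, independent noise is therefore optimal among polynomial-time algorithms, up to logarithmic factors.
\item Our bounds need $k$ to grow with $d$. They say nothing about constant $k$. They also say nothing new about releasing all $k$-way marginals at once, which takes $\widetilde\Theta(k\sqrt d)$ records even with unlimited time~\cite{HR10,BUV14}.
\end{enumerate}

\subsection{Techniques}

All of the results follow from one unconditional reduction, Theorem~\ref{thm:reduction}. It starts from a secret $x\in\bits^\lambda$ that generates $T\gg\lambda$ pseudorandom labels, each correlated with a public conjunction of $r$ bits of $x$. Noisy parities are an example.

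\paragraph{Sending hidden bits with a marginal.}
Divide the records into $K$ groups, and give each group an indicator attribute and its own secret. By requiring some of the indicators to be zero, a marginal can select any set of groups and apply a conjunction to their secrets. To send a sign $C_a$ to group $a$, we select that group exactly when $C_a$ equals its next label. The value of the marginal is then correlated with the average of the signs. Yet the selection hides $C_a$ from any efficient algorithm that lacks the secret of group $a$.

\paragraph{Detecting which secrets are used.}
We draw the signs from a fingerprinting distribution and flag a group when the answers correlate with its signs. With $\widetilde O(K^2)$ queries, an accurate algorithm causes some group to be flagged with constant probability. In the online setting we drop each flagged group from later queries. The algorithm must then turn to other secrets, and a constant fraction of the groups end up flagged.

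\paragraph{Making the use of a secret costly.}
So far there is no conflict with privacy when the groups are large, since a secret shared by many people can safely be published. We therefore give each group $\ell\approx d/\lambda$ independent secrets, and let a random number of its $M$ members hold each one. The algorithm uses many secrets, and it cannot use a secret that nobody holds. Its choice of secrets thus carries information about $\ell$ different counts. A second fingerprinting argument shows that this violates privacy unless $M\gtrsim\sqrt\ell$. The two bounds multiply:
\[
n=KM\ \gtrsim\ K\sqrt{d/\lambda},
\]
while the queries have width only $K+r$. In the batch setting we can force only about a $1/K$ fraction of the groups to be flagged, and the same argument gives $n\gtrsim\sqrt{Kd/\lambda}$.

\subsection{Related Work}

\paragraph{Other Lower Bounds for Marginals.}
Bun, Ullman, and Vadhan~\cite{BUV14} determined the database size needed with unlimited time. Ullman and Vadhan~\cite{UV11} proved hardness for algorithms that must output a synthetic database. Gupta, Hardt, Roth, and Ullman~\cite{GHRU11} proved a lower bound for releasing all conjunctions when the data may be accessed only through statistical queries. We know of no published bound beyond the information-theoretic one for unrestricted algorithms that answer polynomially many marginals.

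\paragraph{Relationship with Traitor Tracing.}
Dwork, Naor, Reingold, Rothblum, and Vadhan~\cite{DNRRV09} showed that traitor tracing~\cite{CFN94} implies hardness of private query release. Later work~\cite{KMUZ16,KMUW18} obtained hardness for small query families or small data universes, using queries that evaluate cryptographic decryption algorithms.

The closest predecessor of our work is Ullman's theorem~\cite{Ull13} that $n^{2+o(1)}$ arbitrary counting queries are hard to answer. He encrypts a fingerprinting code under one key per record, and uses local generators to make the queries constant-depth circuits. Our first step is a version of that construction in which decryption is a single conjunction and is only correlated with the message.

Letting a fingerprinting code decide who holds which key goes back to Boneh and Naor~\cite{BN08}. Zhandry~\cite{Zha20} combined this idea with a scheme for a small number of users, in order to trade ciphertext length against key length. Our two-level construction follows the same outline. Here it has to work with marginals as the only queries, with constant additive error, and against a stateful algorithm.

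\paragraph{Relationship with Fingerprinting and Learning.}
Our scores are a discrete form of those of Tardos~\cite{Tar03} and of the fingerprinting lemma~\cite{DSSUV15,BSU17}. Dropping users once they are accused comes from dynamic traitor tracing~\cite{FT01} and from the interactive codes of Steinke and Ullman~\cite{SU15}. Lemma~\ref{lem:privacy} is related to their lower bound for private selection~\cite{SU17}. In learning theory, Daniely, Linial, and Shalev-Shwartz~\cite{DLS13} used random constraint satisfaction to prove a polynomial gap between the sample sizes of efficient and inefficient algorithms.

\medskip
\noindent\textbf{Organization.} Section~\ref{sec:prelims} gives the definitions, the assumptions, and the scores. Section~\ref{sec:reduction} proves the reduction. Section~\ref{sec:lower} derives the theorems above by choosing its parameters.

\section{Preliminaries}\label{sec:prelims}

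\subsection{Differentially Private Algorithms}

We identify a $k$-way marginal with a conjunction of at most $k$ literals. Its value on a database is the fraction of rows that satisfy it. An \emph{analyst} is any strategy for choosing queries. In the online setting its choices may depend on earlier answers.

\begin{definition}[\cite{DMNS06}]
An algorithm is \emph{$(\eps,\delta)$-differentially private} if, for every analyst, all databases $D,D'$ that differ in one row, and every set $S$ of transcripts,
\[
\Pr[\text{transcript on }D\in S]\le e^\eps\Pr[\text{transcript on }D'\in S]+\delta .
\]
It is \emph{$(\alpha,\zeta)$-accurate} for $m$ queries if, for every database and every analyst asking $m$ queries, all answers are within $\alpha$ of the true values except with probability $\zeta$.
\end{definition}

Integrating tail probabilities shows that every function $\Phi$ from transcripts to $[0,B]$ satisfies
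\begin{equation}\label{eq:dp}
\E_D[\Phi]\le e^\eps\,\E_{D'}[\Phi]+\delta B .
\end{equation}
We may assume that answers lie in $[0,1]$, since clipping them preserves privacy and accuracy.

\begin{fact}\label{fact:median}
Let $\cA$ be $(\eps,\delta)$-differentially private and $(\alpha,0.1)$-accurate, and let $R$ be odd. Running $R$ independent copies of $\cA$ and reporting the median answer to each query is $(R\eps,Re^{R\eps}\delta)$-differentially private and $(\alpha,0.4^{R/2})$-accurate.
\end{fact}

\begin{proof}
For privacy, switch the copies from $D$ to $D'$ one at a time, treating the other copies as part of the analyst.

For accuracy, fix the database. Given a partial transcript of one copy, let $V$ be the supremum, over analysts that continue the interaction, of the conditional probability that this copy ever gives an inaccurate answer. Initially $V\le0.1$. No query increases $V$ in expectation, and at the end $V$ is the indicator of failure. Given all transcripts so far, the coins of the copies are independent. Hence the product of $V$ over any set $J$ of copies is a supermartingale, and all copies in $J$ fail with probability at most $0.1^{|J|}$. At least half of the copies fail with probability at most $2^R\cdot0.1^{R/2}=0.4^{R/2}$.
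\end{proof}

\subsection{Hardness Assumptions}

The \emph{advantage} of a test between two distributions is the absolute difference of its acceptance probabilities.

\begin{assumption}[Local pseudorandom generators]\label{ass:prg}
For some constant $\xi>0$ there is a family of functions from $\lambda$ bits to $\lceil\lambda^{1+\xi}\rceil$ bits, in which every output depends on $O(1)$ inputs, such that polynomial-size circuits have negligible advantage between the output on a uniform seed and a uniform string.
\end{assumption}

The usual candidate is due to Goldreich~\cite{Gol00}; see~\cite{AK19} for its instantiation and~\cite{JLS21} for a prominent application. Composing such a generator with itself a constant number of times gives any desired polynomial stretch, still with constant locality.

An instance of \emph{$r$-sparse LPN} with $\lambda$ variables and $T$ equations consists of independent uniform $r$-element sets $S_1,\dots,S_T\subseteq[\lambda]$ and labels
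\begin{equation}\label{eq:lpn}
\sigma_j=\eta_j\prod_{l\in S_j}(2x_l-1).
\end{equation}
Here $x\in\bits^\lambda$ is uniform and hidden, and the $\eta_j\in\pmo$ are independent with $\Pr[\eta_j=-1]=0.1$.

\begin{assumption}[$r$-sparse LPN is optimally hard]\label{ass:lpn}
For all constants $0<\xi<r/2-1$ and $0<c<1-2\xi/(r-2)$, every randomized algorithm running in time $\exp(\lambda^c)$ has advantage $o(1)$ between an instance with $T=\lceil\lambda^{1+\xi}\rceil$ equations and the same sets with independent uniform labels.
\end{assumption}

Assumptions of this kind originate with Feige~\cite{Fei02} and Alekhnovich~\cite{Ale03}. The exponent $1-2\xi/(r-2)$ is attained by spectral algorithms~\cite{RRS17} and is optimal for the sum-of-squares hierarchy~\cite{KMOW17}. Since $c<1$, the assumption is compatible with running times of the form $2^{\lambda/\mathrm{polylog}\,\lambda}$, such as those recently announced for sparse formulas~\cite{ETH26}.

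The reduction uses either assumption only through the following notion.

\begin{definition}[Source]\label{def:source}
A \emph{$(\lambda,T,r,\beta)$-source} consists of two samplers. The first draws a list $q=(q_1,\dots,q_T)$ in which each $q_j$ is the AND of $r\ge1$ unnegated variables out of $\lambda$. The second, given $q$, draws a \emph{secret} $x\in\bits^\lambda$ and \emph{labels} $\sigma\in\pmo^T$. We require
\[
\E\Big[\frac1T\sum_{j=1}^T\sigma_j\,q_j(x)\Big]\ge\beta .
\]
A \emph{distinguisher} for the source is a test between $(q,\sigma)$ and $(q,\sigma')$, where $\sigma'$ is uniform and independent of $q$.
\end{definition}

\subsection{Fingerprinting Scores}

Let $\cP_N$ be the following distribution on $\pmo^N$: choose $t$ uniformly from $\{0,\dots,N\}$, and then choose a uniform vector with exactly $t$ entries equal to $+1$. Let $\omega\colon\{0,\dots,N-1\}\to[0,\infty)$ be a weight function, and set $\omega(-1)=\omega(N)=0$. For $C\in\pmo^N$, let $s_i$ be the number of entries other than the $i$th that equal $+1$. The \emph{score} of coordinate $i$ is
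\[
\phi_i(C)=
\begin{cases}
\omega(s_i)/(s_i+1)&\text{if }C_i=+1,\\
-\omega(s_i)/(N-s_i)&\text{if }C_i=-1.
\end{cases}
\]
We write $z^+=\max\{z,0\}$.

\begin{lemma}\label{lem:scores}
Let $C\sim\cP_N$, and let $t$ be its number of entries equal to $+1$.
\begin{enumerate}[(a)]
\item $\sum_i\phi_i(C)=\omega(t-1)-\omega(t)$.
\item Each $s_i$ is uniform on $\{0,\dots,N-1\}$.
\item Conditioned on all entries other than the $i$th, with $s_i=s$,
\[
\E[\phi_i]=0,\qquad
\E[\phi_i^+]=\frac{\omega(s)}{N+1},\qquad
\E[\phi_i^2]=\frac{\omega(s)^2}{N+1}\Big(\frac1{s+1}+\frac1{N-s}\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Each of the $t$ positive entries has score $\omega(t-1)/t$, and each of the $N-t$ negative entries has score $-\omega(t)/(N-t)$. This gives (a). Next,
\[
\Pr[s_i=s,\ C_i=+1]=\frac{s+1}{N(N+1)},\qquad
\Pr[s_i=s,\ C_i=-1]=\frac{N-s}{N(N+1)} .
\]
Adding these gives (b). In both cases the other entries are uniform subject to $s_i=s$. So, given those entries, $C_i=+1$ with probability $(s+1)/(N+1)$, and (c) follows.
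\end{proof}

\section{From Private Query Answering to Distinguishers}\label{sec:reduction}

This section proves the following theorem. The parameter $\Gamma$ lets us treat the online and batch settings together.

\begin{theorem}\label{thm:reduction}
For all constants $\eps>0$, $0<\beta\le1$, and $0<\alpha<\beta/2$ there is a constant $c_0\in(0,1/4]$ with the following property. Let $\cS$ be a $(\lambda,T,r,\beta)$-source, let $K,M,\ell$ be positive integers, and let $d\ge K+\ell\lambda$. Let $\cA$ be an $(\eps,\delta)$-differentially private algorithm on databases in $(\bits^d)^{KM}$ that is $(\alpha,0.1)$-accurate for $\ell T$ marginals of width at most $K+r$. Put $\Gamma=1$ if $\cA$ is online, and $\Gamma=K$ if it is a batch algorithm. Suppose that
\begin{equation}\label{eq:conditions}
K^2\ln(2\Gamma)\le c_0T,\qquad \Gamma M^2\ln(2M)\le c_0\ell,\qquad \Gamma M\delta\le c_0 .
\end{equation}
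Then $\cS$ has a distinguisher with advantage at least $c_0/\Gamma$. The distinguisher runs $\cA$ a constant number of times, calls the samplers of $\cS$ at most $2K\ell$ times, and takes additional time $\poly(d,M,T)$.
\end{theorem}

Throughout the proof, let
\[
\Delta=\frac\beta2-\alpha\in\Big(0,\frac12\Big),\qquad \theta=\frac{\Delta^2T}{32K}.
\]
The first condition in~\eqref{eq:conditions} gives $\theta\ge1$ when $c_0$ is small enough. By Fact~\ref{fact:median} we may assume that $\cA$ is $(\alpha,\Delta^2/8)$-accurate. This changes $\eps$ and $\delta$ by constant factors, and we keep the same names for the new values.

\subsection{The Database and the Queries}

The analyst uses the scores $\phi_a$ on $\pmo^K$ with weight
\[
\omega(s)=\min\{s+1,\ K-s,\ h\},\qquad h=\lceil\Delta K\rceil .
\]
They satisfy $|\phi_a|\le1$. Since $2h\le K+1$, Lemma~\ref{lem:scores}(a) shows that $\psi(C):=\sum_a\phi_a(C)$ equals $-1$ when $t\le h-1$, equals $+1$ when $t\ge K-h+1$, and is zero otherwise. Hence, for $C\sim\cP_K$ and every $a\in[K]$,
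\begin{equation}\label{eq:psi}
\E[\psi]=0,\qquad
w:=\E|\psi|=\frac{2h}{K+1}\ge\Delta,\qquad
\mu:=\E[\psi\,C_a]=w\Big(1-\frac{h-1}K\Big).
\end{equation}
The last identity uses $\E[C_a\mid t]=2t/K-1$. In particular, $(1-\Delta)w\le\mu\le w$.

We index \emph{groups} by $a\in[K]$, members of a group by $i\in[M]$, and \emph{blocks} by $b\in[\ell]$. Consider the following experiment.

\begin{enumerate}
\item \textbf{Holders.} Independently for each $(a,b)$, draw a bit $I_{ab}$ with $\Pr[I_{ab}=1]=\Delta$. If $I_{ab}=1$, draw $H_{ab}\sim\cP_M$. Otherwise let $H_{ab}=(+1,\dots,+1)$. Write $t_{ab}$ for the number of entries of $H_{ab}$ equal to $+1$.

\item \textbf{Secrets.} Independently for each block $b$, draw a list $q_b=(q_{b1},\dots,q_{bT})$ from $\cS$. Given $q_b$, draw a secret $x_{ab}$ and labels $\sigma_{ab}=(\sigma_{ab1},\dots,\sigma_{abT})$ independently for each group $a$.

\item \textbf{Database.} The attributes are $K$ indicators $z_1,\dots,z_K$ and $\ell$ blocks of $\lambda$ bits. Any remaining attributes are zero. Row $(a,i)$ has $z_a=1$ and all other indicators zero. Its block $b$ contains $x_{ab}$ if $H_{abi}=+1$, and zeros otherwise. Give this database to $\cA$.

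\item \textbf{Queries.} Process the blocks in order. At the start of block $b$, all groups are \emph{active} and $Z_{ab}=0$ for all $a$. For $j=1,\dots,T$:
\begin{enumerate}[(a)]
\item Draw a fresh $C\sim\cP_K$, and let $U=\{a\text{ active}: C_a=\sigma_{abj}\}$.
\item Ask the marginal ``$z_a=0$ for every $a\notin U$, and block $b$ satisfies $q_{bj}$.'' Let $\hat f$ be the answer.
\item Add $\hat f\,\phi_a(C)$ to $Z_{ab}$ for each active $a$.
\item In the online setting only, deactivate every group $a$ with $Z_{ab}\ge\theta$.
\end{enumerate}

\item \textbf{Flags.} Set $F_{ab}=1$ if the final value of $Z_{ab}$ is at least $\theta$, and $F_{ab}=0$ otherwise.
\end{enumerate}

The experiment asks $\ell T$ marginals of width at most $K+r$. In the batch setting no group is ever deactivated, so the queries can all be prepared in advance.

For $t\in\{0,\dots,M\}$ define
\[
g(t)=\frac1{K\ell}\sum_{a,b}\Pr[F_{ab}=1\mid t_{ab}=t],\qquad G=\max_t g(t).
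\]
We show in turn that accuracy makes $G$ large, that privacy then makes $g(0)$ large, and that a large $g(0)$ gives a distinguisher.

\subsection{Accuracy Forces Many Flags}

\begin{lemma}\label{lem:accuracy}
$G\ge\Delta^2/(16\Gamma)$.
\end{lemma}

\begin{proof}
All the $t_{ab}$ have the same distribution, so the average of $\Pr[F_{ab}=1]$ over $(a,b)$ is a convex combination of the values $g(t)$. It therefore suffices to bound this average from below within each block. Fix a block and drop the index $b$. Let $C^{(j)}$, $f_j$, and $\hat f_j$ be the sign vector, the true value, and the answer in round $j$, and put $\psi_j=\psi(C^{(j)})$.

If group $a$ is inactive in round $j$, then $\hat f_j$ is computed without using $C^{(j)}_a$. By Lemma~\ref{lem:scores}(c), the term $\hat f_j\phi_a(C^{(j)})$ then has conditional mean zero. Adding these terms to the scores of the active groups, and using accuracy, gives
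\begin{equation}\label{eq:total}
\E\sum_aZ_a=\sum_j\E[\psi_j\hat f_j]\ \ge\ \sum_j\E[\psi_jf_j]-T\Big(\alpha w+\frac{\Delta^2}8\Big).
\end{equation}

Let $p_a=t_a/M$ be the fraction of group $a$ that holds the secret. A block of zeros does not satisfy $q_j$, so
\[
f_j=\frac1K\sum_{a\text{ active in round }j}p_a\,q_j(x_a)\,\frac{1+\sigma_{aj}C^{(j)}_a}2 .
\]
The vector $C^{(j)}$ is independent of the holders, lists, secrets, labels, and current active set. By~\eqref{eq:psi},
\[
\sum_j\E[\psi_jf_j]=\frac\mu{2K}\ \E\sum_a\ \sum_{j:\ a\text{ active in round }j}p_a\,\sigma_{aj}\,q_j(x_a).
\]
The variable $p_a$ has mean $1-\Delta/2$ and is independent of $(q,x_a,\sigma_a)$. If the inner sum ran over all $j$, its expectation would thus be at least $(1-\Delta/2)\beta T$. Deactivating a group changes its inner sum by at most $T$. Writing $\rho$ for the expected fraction of groups deactivated in this block, we obtain
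\[
\sum_j\E[\psi_jf_j]\ \ge\ \frac{\mu T}2\Big(\Big(1-\frac\Delta2\Big)\beta-\rho\Big)
\ \ge\ wT\Big(\frac\beta2-\frac{3\Delta}4-\frac\rho2\Big).
\]
The second step uses $(1-\Delta)w\le\mu\le w$ and $\beta\le1$. Substituting into~\eqref{eq:total}, and using $\beta/2-\alpha=\Delta\le w$,
\begin{equation}\label{eq:drift}
\E\sum_aZ_a\ \ge\ wT\Big(\frac\Delta8-\frac\rho2\Big).
\end{equation}

In the online setting, a score stops changing once it reaches $\theta$. So each $Z_a$ is at most $\theta+1\le2\theta$, and $\sum_aZ_a\le\Delta^2T/16\le wT\Delta/16$. Comparing with~\eqref{eq:drift} gives $\rho\ge\Delta/8\ge\Delta^2/16$. The deactivated groups are exactly the flagged ones, so the lemma follows in this case.

In the batch setting $\rho=0$, so $\E\sum_aZ_a\ge\Delta^2T/8$. We always have $\sum_aZ_a=\sum_j\psi_j\hat f_j\le T$. If no group is flagged, then $\sum_aZ_a\le K\theta\le\Delta^2T/16$. Hence some group is flagged with probability at least $\Delta^2/16$, and the expected fraction of flagged groups is at least $\Delta^2/(16K)$.
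\end{proof}

\subsection{Privacy Forces Flags on Secrets That Nobody Holds}

\begin{lemma}\label{lem:privacy}
\[
G\ \le\ 2g(0)+\frac{16e^{3\eps}M^2\ln(2M)}{\Delta\ell}+\frac{5M\delta}\Delta .
\]
\end{lemma}

\begin{proof}
Regard $H$ as a table with $KM$ rows, where row $(a,i)$ is $(H_{abi})_{b\in[\ell]}$. Each row of $H$ affects one row of the database, and the analyst never looks at $H$. So Steps 2--5 form an $(\eps,\delta)$-differentially private map from $H$ to $F$. This is the only property of those steps that we use.

Let $g(t^*)=G$. We may assume $t^*\ge1$. Let $\chi_i$ be the scores on $\pmo^M$ with weight $\omega(s)=(M+1)\one[0\le s<t^*]$. Define
\[
X_{abi}=I_{ab}\,\chi_i(H_{ab}),\qquad Y_{ai}=\sum_bF_{ab}X_{abi}.
\]
By Lemma~\ref{lem:scores}(a),
\[
\sum_iX_{abi}=(M+1)\,I_{ab}\big(\one[t_{ab}=t^*]-\one[t_{ab}=0]\big).
\]
For every $t$ we have $\Pr[I_{ab}=1,\ t_{ab}=t]=\Delta/(M+1)$. Given $t_{ab}$, the table $H$ is independent of $I_{ab}$, and hence so is $F$. Therefore
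\begin{equation}\label{eq:insample}
\frac1{KM}\sum_{a,i}\E[Y_{ai}]=\frac{\Delta\ell}M\,\big(G-g(0)\big).
\end{equation}
We bound the left side from above in two steps.

\emph{Removing a row.} Fix $(a,i)$. Let $F'$ be the flags obtained when row $(a,i)$ of $H$ is replaced by $(-1,\dots,-1)$. Let $Y'_{ai}=\sum_bF'_{ab}X_{abi}$, where the $X_{abi}$ are still computed from the original table. Condition on all the bits $I$ and on the other rows of $H$. Then the variables $X_{abi}$, $b\in[\ell]$, are independent, have mean zero, and are independent of $F'$. Put
\[
v(s)=\frac{M+1}{s+1}+\frac{M+1}{M-s},\qquad V=\frac1M\sum_{s=0}^{M-1}v(s)\le8\ln(2M),
\]
and let $s_{abi}$ count the entries of $H_{ab}$ other than the $i$th that equal $+1$. Lemma~\ref{lem:scores}(b,c) gives
\[
\E[(Y'_{ai})^2]\le\sum_b\frac\Delta M\sum_{s=0}^{M-1}v(s)\,\Pr[F'_{ab}=1\mid I_{ab}=1,\ s_{abi}=s].
\]
The other rows of $H$ have the same distribution given $\{I_{ab}=1,\ s_{abi}=s\}$ as given $\{t_{ab}=s+1,\ H_{abi}=+1\}$. Applying privacy for each fixed $H$, the last probability is thus at most
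\[
e^\eps\Pr[F_{ab}=1\mid t_{ab}=s+1,\ H_{abi}=+1]+\delta .
\]
Given $t_{ab}=s+1$, exactly $s+1$ of the events $H_{abi}=+1$ occur, and each has probability $(s+1)/M$. So the average of this conditional probability over $i$ is $\Pr[F_{ab}=1\mid t_{ab}=s+1]$. Its further average over $(a,b)$ is $g(s+1)\le G$. Hence
\begin{equation}\label{eq:outsample}
\frac1{KM}\sum_{a,i}\E[(Y'_{ai})^2]\le\Delta\ell V\,(e^\eps G+\delta).
\end{equation}

\emph{Restoring the row.} Let $W=\sum_bX_{abi}^+$, so that $Y_{ai}\le W$. The summands of $W$ are independent, and Lemma~\ref{lem:scores}(b,c) gives $\E W\le\ell$ and $\mathrm{Var}(W)\le\ell V$. Since $(z-\ell)^+\le z^2/(4\ell)$ for every real $z$,
\[
\E(W-2\ell)^+\le\E(W-\E W-\ell)^+\le V/4 .
\]
Also $Y_{ai}\le\min\{Y_{ai}^+,2\ell\}+(W-2\ell)^+$. For fixed $H$ and $I$, the first term is a function of $F$ with values in $[0,2\ell]$. By~\eqref{eq:dp},
\[
\E[Y_{ai}]\le e^\eps\,\E|Y'_{ai}|+2\ell\delta+V/4 .
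\]

Average this over $(a,i)$, and apply~\eqref{eq:insample}, \eqref{eq:outsample}, and the Cauchy--Schwarz inequality. With $\Lambda=e^{3\eps}M^2V/(\Delta\ell)$, the result is
\[
G-g(0)\ \le\ \sqrt{\Lambda(G+\delta)}+\frac{2M\delta}\Delta+\frac\Lambda4
\ \le\ \frac{G+\delta+\Lambda}2+\frac{2M\delta}\Delta+\frac\Lambda4 .
\]
Rearranging gives $G\le2g(0)+2\Lambda+5M\delta/\Delta$, and the bound on $V$ completes the proof.
\end{proof}

\subsection{The Distinguisher}

On input $(q,\sigma)$, the distinguisher chooses $(a,b)$ uniformly and runs the experiment with
\[
H_{ab}=(-1,\dots,-1),\qquad q_b=q,\qquad \sigma_{ab}=\sigma .
\]
It samples everything else itself, including the secrets and labels of the other groups in block $b$. It accepts if $F_{ab}=1$. No row holds $x_{ab}$, so the distinguisher does not need that secret. When $(q,\sigma)$ comes from $\cS$, it accepts with probability $g(0)$.

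\begin{lemma}\label{lem:null}
If $\sigma$ is uniform and independent of $q$, the distinguisher accepts with probability at most $\exp(-\theta^2/(2T))$.
\end{lemma}

\begin{proof}
Fix $(a,b)$, the database, the lists, all labels other than $\sigma$, and the coins of $\cA$. Let $C^{(j)}$ be the sign vector in round $j$ of block $b$. The query in that round depends on $C^{(j)}_a$ and $\sigma_j$ only through their product. This product is uniform and independent of $C^{(j)}$ and of all earlier rounds.

In the online setting, condition on the earlier rounds, on this product, and on the entries of $C^{(j)}$ other than the $a$th. Then the answer in round $j$ is determined, and so is whether $a$ is active. By Lemma~\ref{lem:scores}(c), $\phi_a(C^{(j)})$ still has mean zero. So $Z_{ab}$ is a martingale with $T$ increments in $[-1,1]$, and Azuma's inequality gives the bound.

In the batch setting, condition on all $T$ products, on the other entries of all the $C^{(j)}$, and on the queries for the other blocks. Then all answers are determined, and $Z_{ab}$ is a sum of $T$ independent mean-zero variables in $[-1,1]$. Hoeffding's inequality gives the same bound.
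\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Take $c_0$ sufficiently small in terms of $\Delta$ and $\eps$. By~\eqref{eq:conditions}, the last two terms in Lemma~\ref{lem:privacy} sum to at most $\Delta^2/(32\Gamma)$. With Lemma~\ref{lem:accuracy}, this gives $g(0)\ge\Delta^2/(64\Gamma)$. By Lemma~\ref{lem:null} and~\eqref{eq:conditions}, uniform labels are accepted with probability at most
\[
\exp\Big(-\frac{\Delta^4T}{2048K^2}\Big)\le(2\Gamma)^{-\Delta^4/(2048c_0)}\le\frac{\Delta^2}{128\Gamma}.
\]
The advantage is therefore at least $\Delta^2/(128\Gamma)\ge2c_0/\Gamma$. The factor $2$ leaves room to implement the random choices of the experiment with finitely many fair coins. The bound on the running time is immediate from the description.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

In each application we choose $\lambda,T,K$ with $K=o(d)$, and set
\begin{equation}\label{eq:choice}
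\ell=\Big\lfloor\frac d{2\lambda}\Big\rfloor,\qquad
M=\Big\lfloor\frac{\sqrt{\ell/\Gamma}}{\ln d}\Big\rfloor,\qquad n=KM .
\end{equation}
We will always have $\ell/\Gamma=d^{\Omega(1)}$. For large $d$, it follows that $M\ge1$, that $K+\ell\lambda\le d$, and that the second condition in~\eqref{eq:conditions} holds. The third holds because $\Gamma M\le n$ and $\delta=o(1/n)$. It remains to check the first condition, the width, the number of queries, and the database size.

\subsection{Lower Bounds from Local Generators}

\begin{proof}[Proof of Theorem~\ref{thm:prg}]
Decreasing $\nu$ strengthens the claim, so assume $\nu<\kappa$. By Assumption~\ref{ass:prg} and composition, there is a generator of constant locality $r$ that stretches $\lambda_0$ bits to at least $\lambda_0^{8/\nu}$ bits. Write its outputs as signs. Let $\beta=2^{-r}$ and $\alpha=\beta/4$, and set
\[
\lambda_0=\lceil d^{\nu/4}\rceil,\qquad\lambda=2\lambda_0,\qquad
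K=\lfloor d^{\kappa-\nu/2}\rfloor,\qquad T=\lceil K^2\ln^2d\rceil .
\]
For large $d$ we have $T\le d^2\le\lambda_0^{8/\nu}$.

Define a source as follows. The secret $x$ is a uniform seed followed by its bitwise complement. The labels are the first $T$ outputs of the generator on that seed. For each $j$, fix $r$ seed positions that determine output $j$, and fix values for them that make this output $+1$. Such values exist for large $\lambda_0$, since a pseudorandom generator has no constant output. Let $q_j$ test for these values. It is an AND of $r$ unnegated bits of $x$. Moreover $\sigma_jq_j(x)=q_j(x)$, which has mean $2^{-r}$. So this is a $(\lambda,T,r,\beta)$-source.

For large $d$, the first condition in~\eqref{eq:conditions} holds, $K+r\le k$, and $\ell T\le d^3$. Also $\ell/\Gamma\ge\ell/K=\Omega(d^{\nu/4})$. By~\eqref{eq:choice}, the database size is
\[
n=\Theta\Big(\frac{K\sqrt{\ell/\Gamma}}{\ln d}\Big)=
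\begin{cases}
d^{\kappa+1/2-5\nu/8-o(1)}&\text{in the online setting},\\
d^{\kappa/2+1/2-3\nu/8-o(1)}&\text{in the batch setting}.
\end{cases}
\]
These exceed $k\,d^{1/2-\nu}$ and $\sqrt k\,d^{1/2-\nu}$, respectively. If an algorithm as in (i) or (ii) existed, Theorem~\ref{thm:reduction} would give a distinguisher of size $\poly(d)=\poly(\lambda_0)$ with advantage at least $c_0/K=1/\poly(\lambda_0)$. This contradicts the security of the generator.
\end{proof}

In the online case $\ell T=O(n^2\log^4d)$, which is the count in Remark~1.

\subsection{Lower Bounds from Sparse LPN}

Given an instance~\eqref{eq:lpn}, let $q_j(x)=\bigwedge_{l\in S_j}x_l$. When $q_j(x)=1$ we have $\sigma_j=\eta_j$, so $\E[\sigma_jq_j(x)]=0.8\cdot2^{-r}$. Sparse LPN is therefore a $(\lambda,T,r,0.8\cdot2^{-r})$-source, and Theorem~\ref{thm:reduction} applies to every $\alpha<0.4\cdot2^{-r}$. For $r=5$ this threshold is $0.0125>0.01$. Below, $\Gamma=1$ and
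\[
T=\lceil\lambda^{1+\xi}\rceil,\qquad K=\lfloor\sqrt{c_0T}\rfloor .
\]
Then the first condition in~\eqref{eq:conditions} holds, and~\eqref{eq:choice} gives
\begin{equation}\label{eq:size}
n=\Theta\Big(\frac{\sqrt d\ \lambda^{\xi/2}}{\ln d}\Big).
\end{equation}
The number of queries is $\ell T=O(dK^2/\lambda)\le d^3$.

\begin{proof}[Proof of Theorem~\ref{thm:tradeoff}]
Suppose that $\gamma$ is smaller than both terms of the minimum. Choose rational $\gamma'>\gamma$ and $\tau'>\tau$ that still satisfy
\[
\gamma'<\Big(1-\frac2r\Big)\Big(\kappa-\frac{\tau'}2\Big),\qquad
\gamma'<\frac{r-2}4\,(1-\tau').
\]
Set
\[
y=\tau'+\frac{4\gamma'}{r-2},\qquad\xi=\frac{2\gamma'}y,\qquad d=\lceil\lambda^{1/y}\rceil .
\]
The second inequality says that $y<1$, so $\ell=d^{\Omega(1)}$. We have $K=\Theta(d^{y/2+\gamma'})$, and the first inequality says that
\[
\frac y2+\gamma'=\frac{\tau'}2+\frac r{r-2}\,\gamma'<\kappa .
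\]
So $K=o(d)$, and $K+r\le d^\kappa$ for large $\lambda$. By~\eqref{eq:size}, $n=d^{1/2+\gamma'-o(1)}\ge d^{1/2+\gamma}$.

Theorem~\ref{thm:reduction} now gives a distinguisher with constant advantage and running time $\poly(d)\exp(d^\tau)$. On the other hand,
\[
1-\frac{2\xi}{r-2}=\frac{\tau'}y>0,
\]
which in particular implies $\xi<r/2-1$. For any $c$ strictly between $\tau/y$ and $\tau'/y$, the running time is at most $\exp(\lambda^c)$ for large $\lambda$. This contradicts Assumption~\ref{ass:lpn}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ctuw}]
We may assume $\tau<1$. Apply Theorem~\ref{thm:tradeoff} with $r=5$, and let $\gamma$ decrease to $0.01$. Then $\frac35(\kappa-\tau/2)\le0.01$ or $\frac34(1-\tau)\le0.01$. That is, $\tau\ge2\kappa-1/30$ or $\tau\ge74/75$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:polylog}]
Take $r=5$. Choose a rational $\xi>0$ small enough that there is a constant $c$ with
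\[
(1+\xi)\Big(1-\frac\nu2\Big)<c<1-\frac{2\xi}3 .
\]
Let $B$ be any integer with $B\xi/(1+\xi)>A+1$. Given $\lambda$, define $d$ by $\log_2d=\lceil\lambda^{(1+\xi)/(2B)}\rceil$. Then $\ell=d^{1-o(1)}$ and $k=(1+o(1))\lambda^{(1+\xi)/2}$. Since $c_0\le1/4$, we have $K+5\le k$ for large $\lambda$. By~\eqref{eq:size},
\[
n=\Theta\big(\sqrt d\,(\log d)^{B\xi/(1+\xi)-1}\big)\ge\sqrt d\log^Ad .
\]
An algorithm as in the theorem would thus give a distinguisher with constant advantage and running time
\[
\poly(d)\exp(k^{2-\nu})=\exp\big(O(\lambda^{(1+\xi)(1-\nu/2)})\big)\le\exp(\lambda^c),
\]
contradicting Assumption~\ref{ass:lpn}.
\end{proof}

\section{Discussion}

Chandrasekaran et al.\ observed that their $2^{o(d)}$-time algorithm separates marginals from arbitrary counting queries, given exponentially hard one-way functions. Our results limit that separation. If sparse LPN is optimally hard for every $r$, then Theorem~\ref{thm:tradeoff} shows that for each $\tau<1$ there is a constant error at which online algorithms running in time $\exp(d^\tau)$ need more than $d$ records to answer marginals of unrestricted width.

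\paragraph{Future Directions.}
The main case left open is constant $k$. Our queries carry one hidden bit per group, and the factor that we gain over $\sqrt d$ is at most the number of groups. For the same reason, our bounds stop at $k\sqrt d$. A bound polynomially larger than this would separate efficient from inefficient release of the full table of $k$-way marginals, and seems to need a different construction.

A second question concerns the error. Approaching $k\sqrt d$ requires the constant $\alpha$ to shrink, because a parity of $r$ bits has correlation only $2^{-r}$ with the conjunction that we pair it with. At error $0.01$, our bound for polynomial-time online algorithms is about $k^{3/5}\sqrt d$, and we do not know the true exponent. Finally, we do not know whether the gap between $k$ and $\sqrt k$ in Theorem~\ref{thm:prg} reflects a real cost of adaptivity.

\begin{thebibliography}{DNRRV09}

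\bibitem[AK19]{AK19}
B.~Applebaum and E.~Kachlon.
Sampling graphs without forbidden subgraphs and unbalanced expanders with negligible error.
In \emph{FOCS}, 2019.

\bibitem[Ale03]{Ale03}
M.~Alekhnovich.
More on average case vs approximation complexity.
In \emph{FOCS}, 2003.

\bibitem[BN08]{BN08}
D.~Boneh and M.~Naor.
Traitor tracing with constant size ciphertext.
In \emph{CCS}, 2008.

\bibitem[BSU17]{BSU17}
M.~Bun, T.~Steinke, and J.~Ullman.
Make up your mind: The price of online queries in differential privacy.
In \emph{SODA}, 2017.

\bibitem[BUV14]{BUV14}
M.~Bun, J.~Ullman, and S.~Vadhan.
Fingerprinting codes and the price of approximate differential privacy.
In \emph{STOC}, 2014.

\bibitem[CFN94]{CFN94}
B.~Chor, A.~Fiat, and M.~Naor.
Tracing traitors.
In \emph{CRYPTO}, 1994.

\bibitem[CTUW14]{CTUW14}
K.~Chandrasekaran, J.~Thaler, J.~Ullman, and A.~Wan.
Faster private release of marginals on small databases.
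In \emph{ITCS}, 2014. arXiv:1304.3754.

\bibitem[DLS13]{DLS13}
A.~Daniely, N.~Linial, and S.~Shalev-Shwartz.
More data speeds up training time in learning halfspaces over sparse vectors.
In \emph{NIPS}, 2013.

\bibitem[DMNS06]{DMNS06}
C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith.
Calibrating noise to sensitivity in private data analysis.
In \emph{TCC}, 2006.

\bibitem[DNRRV09]{DNRRV09}
C.~Dwork, M.~Naor, O.~Reingold, G.~Rothblum, and S.~Vadhan.
On the complexity of differentially private data release: Efficient algorithms and hardness results.
In \emph{STOC}, 2009.

\bibitem[DNT15]{DNT15}
C.~Dwork, A.~Nikolov, and K.~Talwar.
Efficient algorithms for privately releasing marginals via convex relaxations.
\emph{Discrete \& Computational Geometry}, 2015.

\bibitem[DSSUV15]{DSSUV15}
C.~Dwork, A.~Smith, T.~Steinke, J.~Ullman, and S.~Vadhan.
Robust traceability from trace amounts.
In \emph{FOCS}, 2015.

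\bibitem[ETH26]{ETH26}
A refutation of \#ETH via ring CSPs, and its algorithmic consequences.
arXiv:2612.34699, 2026.

\bibitem[Fei02]{Fei02}
U.~Feige.
Relations between average case complexity and approximation complexity.
In \emph{STOC}, 2002.

\bibitem[FT01]{FT01}
A.~Fiat and T.~Tassa.
Dynamic traitor tracing.
\emph{Journal of Cryptology}, 2001.

\bibitem[GHRU11]{GHRU11}
A.~Gupta, M.~Hardt, A.~Roth, and J.~Ullman.
Privately releasing conjunctions and the statistical query barrier.
In \emph{STOC}, 2011.

\bibitem[Gol00]{Gol00}
O.~Goldreich.
Candidate one-way functions based on expander graphs.
ECCC TR00-090, 2000.

\bibitem[HR10]{HR10}
M.~Hardt and G.~Rothblum.
A multiplicative weights mechanism for privacy-preserving data analysis.
In \emph{FOCS}, 2010.

\bibitem[JLS21]{JLS21}
A.~Jain, H.~Lin, and A.~Sahai.
Indistinguishability obfuscation from well-founded assumptions.
In \emph{STOC}, 2021.

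\bibitem[KMOW17]{KMOW17}
P.~Kothari, R.~Mori, R.~O'Donnell, and D.~Witmer.
Sum of squares lower bounds for refuting any CSP.
In \emph{STOC}, 2017.

\bibitem[KMUW18]{KMUW18}
L.~Kowalczyk, T.~Malkin, J.~Ullman, and D.~Wichs.
Hardness of non-interactive differential privacy from one-way functions.
In \emph{CRYPTO}, 2018.

\bibitem[KMUZ16]{KMUZ16}
L.~Kowalczyk, T.~Malkin, J.~Ullman, and M.~Zhandry.
Strong hardness of privacy from weak traitor tracing.
In \emph{TCC}, 2016.

\bibitem[RRS17]{RRS17}
P.~Raghavendra, S.~Rao, and T.~Schramm.
Strongly refuting random CSPs below the spectral threshold.
In \emph{STOC}, 2017.

\bibitem[SU15]{SU15}
T.~Steinke and J.~Ullman.
Interactive fingerprinting codes and the hardness of preventing false discovery.
In \emph{COLT}, 2015.

\bibitem[SU17]{SU17}
T.~Steinke and J.~Ullman.
Tight lower bounds for differentially private selection.
In \emph{FOCS}, 2017.

\bibitem[Tar03]{Tar03}
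G.~Tardos.
Optimal probabilistic fingerprint codes.
In \emph{STOC}, 2003.

\bibitem[TUV12]{TUV12}
J.~Thaler, J.~Ullman, and S.~Vadhan.
Faster algorithms for privately releasing marginals.
In \emph{ICALP}, 2012.

\bibitem[Ull13]{Ull13}
J.~Ullman.
Answering $n^{2+o(1)}$ counting queries with differential privacy is hard.
In \emph{STOC}, 2013.

\bibitem[UV11]{UV11}
J.~Ullman and S.~Vadhan.
PCPs and the hardness of generating private synthetic data.
In \emph{TCC}, 2011.

\bibitem[Zha20]{Zha20}
M.~Zhandry.
New techniques for traitor tracing: Size $N^{1/3}$ and more from pairings.
In \emph{CRYPTO}, 2020.

\end{thebibliography}
\end{document}
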